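# A Short Proof and a Correction of the Risk Bound for Risk-Aware Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Black, Fainekos, Hoxha, Prokhorov and Panagou state that a controller enforcing their risk-aware control barrier function (RA-CBF) condition keeps the probability of leaving a safe set during $[0,T]$ below a prescribed level. We give a short proof of this statement for every $T\ge 1$, and show that it is false for every $0<T<1$. Replacing $T$ by $\sqrt T$ in their safety margin gives a bound that is valid and sharp for all $T>0$. The proof applies Itô's formula to one explicit function. It needs no level-crossing formula, time change or maximal inequality.**

## I. Introduction

A safety filter is only as reliable as the theorem behind it. For deterministic systems, a control barrier function (CBF) turns invariance of a safe set into an inequality on the input [1]. Under Brownian noise, one usually asks instead for a bound on the probability of leaving the set within a given time.

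The classical bounds come from nonnegative supermartingales [2], [3] and lead to stochastic CBFs (S-CBFs) [4]. In discrete time, Freedman's inequality has been used to take the size of the noise into account [5]. In continuous time, Black et al. [6] introduced RA-CBFs, which limit the accumulated drift of the barrier and reserve a margin for the noise. Their main result [6, Thm. 2] bounds the risk through the Gauss error function. Its proof treats an Itô integral with a state-dependent integrand as Gaussian, and it introduces an extra factor $\sqrt T$. A later Lyapunov version [7] has the correct scaling in $T$ but retains the Gaussian step. A different stochastic CBF guarantee was refuted in [8].

The argument of [6] has a standard repair, which is the simplest earlier route known to us. One represents the Itô integral as a time-changed Wiener process by the Dambis–Dubins–Schwarz theorem, and then applies the reflection principle [9, Secs. 3.4, 2.6]. The resulting martingale inequality is classical, and we do not claim it as new. That route, however, rests on Lévy's characterization, an extension of the probability space and the strong Markov property. The more elementary exponential martingale bound gives only $e^{-z^2}$ where $1-\operatorname{erf}(z)$ is needed.

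We avoid these tools by evaluating a solution of the backward heat equation along the noise and its quadratic variation. Obtaining crossing probabilities from such solutions is the method of Robbins and Siegmund [10] and Lai [11]. Using quadratic variation as their time variable is also familiar, for example from hedging [12]. Our contributions are the following.

- We prove a risk bound for RA-CBF controllers, for all $T>0$, using only Itô's formula and the zero mean of an Itô integral. It contains [6, Thm. 2] for $T\ge1$ and improves it for $T>1$.
- We show that [6, Thm. 2] fails for every $T\in(0,1)$ and every risk level in $(0,1)$, so no proof can cover the remaining horizons.
- We show that the corrected bound is sharp for every horizon.

## II. Preliminaries and Problem Formulation

We write $\operatorname{erf}(z)=\frac{2}{\sqrt\pi}\int_0^z e^{-r^2}dr$ and $\operatorname{erfc}=1-\operatorname{erf}$. The function $\operatorname{erfc}$ is positive and strictly decreasing on $\mathbb R$, with $\operatorname{erfc}(0)=1$. For a vector or matrix field $F$, let $L_FB=\frac{\partial B}{\partial x}F$.

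### A. Preliminaries

As in [6], the system is

$$d\boldsymbol x_t=\big(f(\boldsymbol x_t)+g(\boldsymbol x_t)\boldsymbol u_t\big)dt+\sigma(\boldsymbol x_t)\,d\boldsymbol w_t, \tag{1}$$

where $\boldsymbol w$ is a standard $q$-dimensional Wiener process and $f,g,\sigma$ are locally Lipschitz and bounded on a bounded set $\mathcal X\subset\mathbb R^n$. The input $\boldsymbol u_t\in\mathcal U\subseteq\mathbb R^m$ is progressively measurable and locally integrable in time, and (1) is assumed to have a strong solution. This includes the state feedback of [6], as well as controllers with memory.

Let $B:\mathbb R^n\to[0,\infty)$ be twice continuously differentiable. The safe set is $S=\{\boldsymbol x:B(\boldsymbol x)<1\}\subset\mathcal X$, and $B(\boldsymbol x_0)\le\gamma$ almost surely for some $\gamma\in[0,1]$. Let $\tau=\inf\{t\ge0:B(\boldsymbol x_t)\ge1\}$. The *system risk* over a horizon $T>0$ is

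$$\rho=P(\tau\le T).$$

The generator applied to $B$ and the noise bound are

$$\Gamma_B(\boldsymbol x,\boldsymbol u)=L_fB+L_gB\,\boldsymbol u+\tfrac12\operatorname{Tr}\Big(\sigma^\top\frac{\partial^2B}{\partial\boldsymbol x^2}\sigma\Big),\qquad \eta=\sup_{\boldsymbol x\in S}\|L_\sigma B(\boldsymbol x)\|.$$

Our assumptions make $\eta$ finite. We take $\eta>0$, since the formulas of [6] divide by it. Itô's formula [9, Sec. 3.3] gives

$$B(\boldsymbol x_{t\wedge\tau})=B(\boldsymbol x_0)+I_L(t)+I_S(t), \tag{2}$$

where

$$I_L(t)=\int_0^{t\wedge\tau}\Gamma_B(\boldsymbol x_s,\boldsymbol u_s)\,ds,\qquad I_S(t)=\int_0^{t\wedge\tau}L_\sigma B(\boldsymbol x_s)\,d\boldsymbol w_s .$$

The quadratic variation of $I_S$ is

$$V(t)=\int_0^{t\wedge\tau}\|L_\sigma B(\boldsymbol x_s)\|^2ds\le\eta^2t. \tag{3}$$

**Definition 1.** Let $a\in[0,1-\gamma]$ and $h(I_L)=1-\gamma-a-I_L$. A controller is an **RA-CBF controller with margin $a$** if there is an increasing function $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$ such that, almost surely,

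$$\Gamma_B(\boldsymbol x_t,\boldsymbol u_t)\le\alpha\big(h(I_L(t))\big)\quad\text{for almost every }t<\tau\wedge T. \tag{4}$$

This is the condition of [6, Def. 5], with the margin left free. There it is written with an infimum over $\mathcal U$, which expresses feasibility. The risk bound concerns a controller that actually enforces it. If $\alpha$ is given only on $[0,\infty)$, then (4) presupposes $h\ge0$, and any increasing extension of $\alpha$ may be used.

In this notation, the main theorem of [6] reads as follows.

**Claim 1** ([6, Thm. 2]). *Let $T>0$ and $\rho_d\in\big[\operatorname{erfc}\big(\frac{1-\gamma}{\sqrt2\,\eta T}\big),1\big]$. Every RA-CBF controller with margin*

$$a=\sqrt2\,\eta\,T\operatorname{erf}^{-1}(1-\rho_d) \tag{5}$$

*achieves $\rho\le\rho_d$.*

The stated range of $\rho_d$ is equivalent to $0\le a\le1-\gamma$.

### B. Problem Formulation

A scalar system shows that Claim 1 needs a restriction.

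**Example 1.** Fix $\eta>0$ and $\gamma\in(0,1)$. Let $\chi$ be a Lipschitz function that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. On $\mathcal X=[-2,2]$, take $g=0$, $B(x)=x^2$ and

$$dx_t=\chi(x_t)\Big(-\frac{\eta^2}{8}x_t\,dt+\frac\eta2x_t\,dw_t\Big),\qquad x_0=\sqrt\gamma .$$

On $S=(-1,1)$ we have $\Gamma_B=0$ and $L_\sigma B=\eta x^2$, so the noise bound is indeed $\eta$. Since $I_L\equiv0$, the RA-CBF inequality holds at every point of $S$, for every input, every $\alpha$ and every $a\in[0,1-\gamma]$.

Up to time $\tau$, the solution satisfies $B(x_t)=\gamma\exp(\eta w_t-\eta^2t/2)$. Therefore

$$\rho\ge P\Big(\max_{0\le t\le T}w_t\ge\ell\Big),\qquad \ell=\frac1\eta\ln\frac1\gamma+\frac{\eta T}2. \tag{6}$$

For $\eta=1$, $\gamma=0.9$ and $T=0.01$, we have $\ell<0.111$, and hence $\rho\ge P(w_T\ge0.111)>0.13$. Yet Claim 1 permits $\rho_d=\operatorname{erfc}(10/\sqrt2)<10^{-22}$.

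The discrepancy comes from the step in [6] that represents a comparison process of variance $\eta^2t$ as $\eta\sqrt t\,w_t$, whose variance is $\eta^2t^2$. The example also shows that $I_S(t)$ need not be Gaussian: here it is bounded and nonconstant.

**Problem 1.** Find, by an elementary argument, the best bound on $\rho$ in terms of $a/\eta$ and $T$ that holds for all RA-CBF controllers with margin $a$. Determine the horizons for which Claim 1 is true.

## III. The Risk Bound

We now prove the main result.

**Theorem 1.** *In the setting of Section II-A, for every $T>0$, an RA-CBF controller with margin $a\in[0,1-\gamma]$ achieves*

$$\rho\le\operatorname{erfc}\Big(\frac{a}{\eta\sqrt{2T}}\Big). \tag{7}$$

*Proof.* The function $I_L$ is absolutely continuous and starts at $0\le1-\gamma-a$. By (4), its derivative is nonpositive almost everywhere on any subinterval of $[0,T]$ where $I_L>1-\gamma-a$. It therefore cannot rise above this level. By (2),

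$$\tau\le T\quad\Longrightarrow\quad I_S(T)\ge1-\gamma-I_L(T)\ge a. \tag{8}$$

Fix $v>\eta^2T$. For $y\in\mathbb R$ and $s<v$, put

$$\psi(y,s)=\operatorname{erfc}(z),\qquad z=\frac{a-y}{\sqrt{2(v-s)}}.$$

Then $\psi\ge0$ everywhere and $\psi\ge1$ when $y\ge a$. Differentiating,

$$\psi_y=\frac{\sqrt2\,e^{-z^2}}{\sqrt{\pi(v-s)}},\qquad \tfrac12\psi_{yy}=\frac{z\,e^{-z^2}}{\sqrt\pi\,(v-s)}=-\psi_s .$$

By (3), $V\le\eta^2T<v$ on $[0,T]$, so Itô's formula applies and gives

$$d\psi(I_S,V)=\psi_y\,dI_S+\big(\psi_s+\tfrac12\psi_{yy}\big)dV=\psi_y\,dI_S.$$

Both $\psi_y$ and $L_\sigma B$ are bounded along the stopped path, by deterministic constants, so this Itô integral has mean zero. Together with (8), this yields

$$\rho\le\mathbb E\,\psi\big(I_S(T),V(T)\big)=\psi(0,0)=\operatorname{erfc}\Big(\frac a{\sqrt{2v}}\Big).$$

Letting $v\downarrow\eta^2T$ gives (7). ∎

**Remark 1.** For a standard normal variable $Z$, we have $\psi(y,s)=2P(y+\sqrt{v-s}\,Z\ge a)$. Thus $\psi$ is twice the probability of ending above $a$ if the unused variance $v-s$ is spent in one Gaussian step. From any $y\ge a$ that probability is at least $1/2$, which is the symmetry underlying the reflection principle. The function $\psi$ is also a barrier certificate in the sense of [2], [3], on the state augmented by $I_S$ and $V$. The error-function bound therefore lies within the martingale framework.

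Choosing the margin now gives both the corrected design rule and the valid part of Claim 1.

**Corollary 1.**

*(i) For every $T>0$ and $\rho_d\in\big[\operatorname{erfc}\big(\frac{1-\gamma}{\eta\sqrt{2T}}\big),1\big]$, an RA-CBF controller with margin*

$$a=\eta\sqrt{2T}\operatorname{erf}^{-1}(1-\rho_d) \tag{9}$$

*achieves $\rho\le\rho_d$.*

*(ii) Under the hypotheses of Claim 1,*

$$\rho\le\operatorname{erfc}\big(\sqrt T\operatorname{erf}^{-1}(1-\rho_d)\big). \tag{10}$$

*In particular, Claim 1 holds for every $T\ge1$. The bound (10) is strictly below $\rho_d$ when $T>1$ and $\rho_d<1$.*

*Proof.* Substitute (9) or (5) into (7). The last assertions follow because $\operatorname{erfc}$ is strictly decreasing and $\operatorname{erfc}(\operatorname{erf}^{-1}(1-\rho_d))=\rho_d$. ∎

**Remark 2.** The comparison with S-CBFs in [6, Thm. 3] changes in the same way. The S-CBF bounds of [4] are never below $\gamma$ [6, Rem. 1]. For $\gamma\in(0,1)$, the smallest level allowed by Corollary 1(i) is below $\gamma$ exactly when

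$$\eta<\frac{1-\gamma}{\sqrt{2T}\operatorname{erf}^{-1}(1-\gamma)}.$$

Certifying that level requires a controller satisfying (4) with $a=1-\gamma$.

## IV. Case Studies

We return to Example 1 to complete the solution of Problem 1, and then consider the horizons used in [6].

### A. Sharpness and Short Horizons

For lower bounds only, we use the reflection principle [9, Sec. 2.6]: for a standard scalar Wiener process and $\ell>0$,

$$P\Big(\max_{0\le t\le T}w_t\ge\ell\Big)=\operatorname{erfc}\Big(\frac{\ell}{\sqrt{2T}}\Big). \tag{11}$$

**Theorem 2.**

*(i) For all $T>0$ and $c>0$, the supremum of $\rho$ over all systems of Section II-A and all RA-CBF controllers with $a/\eta=c$ equals $\operatorname{erfc}(c/\sqrt{2T})$. Thus (7) is sharp.*

*(ii) For every $T\in(0,1)$ and $\rho_d\in(0,1)$, some system satisfies the hypotheses of Claim 1 and has $\rho>\rho_d$.*

*Proof.* In Example 1, take $0<\eta<1/c$, $\gamma=1-c\eta$ and $a=c\eta$. As $\eta\downarrow0$,

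$$\ell=-\frac{\ln(1-c\eta)}{\eta}+\frac{\eta T}{2}\longrightarrow c.$$

By (6), (11) and Theorem 1, the risk tends to $\operatorname{erfc}(c/\sqrt{2T})$. Together with Theorem 1, this proves (i).

For (ii), choose $c=\sqrt2\,T\operatorname{erf}^{-1}(1-\rho_d)$. Then $a=c\eta=1-\gamma$ is the margin (5), and $\rho_d$ lies in the range required by Claim 1. The risk tends to $\operatorname{erfc}\big(\sqrt T\operatorname{erf}^{-1}(1-\rho_d)\big)$, which exceeds $\rho_d$ because $T<1$. Any sufficiently small $\eta$ gives a counterexample. ∎

For the numerical values in Example 1, (6) and (11) give $\rho>0.26$, while Theorem 1 with $a=0.1$ gives $\rho<0.32$.

### B. Horizons of the Original Experiments

The robot study in [6] uses $T=1$, where the margins (5) and (9) coincide. The highway study uses $T=4$, where (5) is twice the margin required. At that horizon, a single constraint of the form (4) with margin (5) and $\rho_d=0.01$ in fact certifies $\rho<3\times10^{-7}$, by (10). The highway study also relies on empirical estimates of $\eta$ and on a separate result for nested sets [6, Thm. 4], and we make no claim about either.

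## V. Conclusion

An RA-CBF controller with margin $a$ has risk at most $\operatorname{erfc}\big(a/(\eta\sqrt{2T})\big)$, and no smaller function of $a/\eta$ and $T$ is valid for all systems. The upper bound follows from Itô's formula applied to an error function. It establishes the main theorem of [6] for $T\ge1$. For $T<1$ that theorem is false, and the margin (9) repairs it. Our results assume that the constraint is enforced in continuous time; sampled implementations would need an additional error analysis.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[2] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[3] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Automatic Control*, vol. 52, no. 8, pp. 1415–1428, 2007.

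[4] C. Santoyo, M. Dutreix, and S. Coogan, "A barrier function approach to finite-time stochastic system verification and control," *Automatica*, vol. 125, 2021.

[5] R. K. Cosner, P. Culbertson, and A. D. Ames, "Bounding stochastic safety: Leveraging Freedman's inequality with discrete-time control barrier functions," arXiv:2403.05745, 2024.

[6] M. Black, G. Fainekos, B. Hoxha, D. Prokhorov, and D. Panagou, "Safety under uncertainty: Tight bounds with risk-aware control barrier functions," arXiv:2304.01040, 2023.

[7] M. Black, G. Fainekos, B. Hoxha, and D. Panagou, "Risk-aware fixed-time stabilization of stochastic systems under measurement uncertainty," arXiv:2403.20258, 2024.

[8] O. So, A. Clark, and C. Fan, "Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold," arXiv:2312.02430, 2023.

[9] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

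[10] H. Robbins and D. Siegmund, "Boundary crossing probabilities for the Wiener process and sample sums," *Ann. Math. Statist.*, vol. 41, no. 5, pp. 1410–1429, 1970.

[11] T. L. Lai, "Martingales and boundary crossing probabilities for Markov processes," *Ann. Probab.*, vol. 2, no. 6, pp. 1152–1167, 1974.

[12] A. Bick, "Quadratic-variation-based dynamic strategies," *Management Science*, vol. 41, no. 4, pp. 722–732, 1995.
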